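# Randomization inference on individual effects with in-sample covariate adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests can bound the quantiles of heterogeneous individual effects, and they gain power when the outcomes are first adjusted for covariates. We ask whether the adjustment may be fitted on the same outcomes that are then tested. For the usual statistics it may not: lasso residuals can imitate optional stopping, which drives the type-I error of the quantile conditional randomization test to one. Nevertheless, we prove that the sign test remains valid, with no correction, after any convex regression, for any number of covariates and any heterogeneity. Under complete randomization we find the exact least favorable distribution, which is of Kolmogorov–Smirnov type. For arbitrary propensities we characterize all learners whose in-sample residuals support valid betting tests. In a high-dimensional linear model, the adjusted sign test retains a fraction $2/\pi$ of the efficiency bound, whereas data splitting and sequential fitting can lose an unbounded factor.

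## 1 Introduction

### 1.1 Background and motivation

After a binary treatment has been randomized, one may wish to know how many individuals it helps by more than a given amount. Caughey et al. [2] showed that randomization tests can address this in finite samples, without modeling how the effects vary. Sesia and Sun [1] brought the idea to the model-X framework [3] with their quantile conditional randomization test (QCRT). They also added a step that improves its power: the outcomes are replaced by residuals from a regression on the covariates, fitted on the same individuals without using their treatments.

Such in-sample adjustment is harmless for a sharp null hypothesis [4–6]. Once the hypothesized effects are subtracted, the outcomes do not depend on the assignment, and neither does anything computed from them. This reasoning fails when the null only bounds the effects. Each treatment then moves the fit through its own outcome, and so it moves everyone else's residual, in either direction. The analyst has created interference in an experiment that had none. This paper asks which inferences survive it.

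### 1.2 Preview of our results and related work

First, we show that the QCRT with an in-sample lasso can reject a true null with probability tending to one. Thus Theorems 2 and 3 of [1] do not hold as stated.

Second, we give an exact remedy. Guess that an individual was treated whenever their residual is positive. For any convex learner and fair-coin treatments, the correct guesses among null individuals are dominated, one by one, by independent fair coins (Theorem 2). The critical values are therefore the same as without adjustment, however much the learner overfits. Theorem 3 is the sharp counterpart for completely randomized experiments.

Third, for arbitrary propensities, Theorem 4 gives a necessary and sufficient condition on the learner for monotone bets on its residuals to be valid. Finally, Theorem 5 quantifies the gain over out-of-sample adjustment.

The theory of [2] has been extended in several directions [7–9], using statistics that are monotone in the individual effects. Regression residuals destroy that monotonicity. To our knowledge, the existing finite-sample guarantees that allow general regression adjustments require them to be fixed in advance or learned from other individuals. In particular, Du and Li [9] obtain asymptotically sharp bounds with a Kolmogorov–Smirnov statistic, prove validity for prespecified adjustments, and suggest learning them by two-fold splitting with a Bonferroni correction. Duan et al. [10] also compare residual signs with treatments, and hold out the outcomes when testing nonpositive effects. Betting tests under model-X [11, 12] fit their learners on past observations only.

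Our proofs borrow several tools. The polynomial argument for Theorem 2 adapts the one used by Samei et al. [13] to establish Sauer's bound for the recursive teaching dimension. The resulting bijection is analogous to the outmap of a unique sink orientation [14, 15]. The change of basis for Theorem 3 comes from algebraic shifting [16]. The condition in Theorem 4 is the $P_0$ property of Moré and Rheinboldt [17], and reading a sum of probabilities as an expected number of equilibria is familiar in econometrics [18]. Our contribution is to find these structures in regression residuals and derive exact inferences from them.

### 1.3 Basic notation and setup

We observe covariates $\mathbf Z\in\mathbb R^{n\times m}$, treatments $\mathbf X\in\{0,1\}^n$, and outcomes
$$Y_i=g_i+\tau_iX_i,\qquad i\in[n].$$
This is the partially linear model of [1], with $g_i$ denoting the value of the nuisance function. Except in Section 5, $\mathbf Z,\mathbf g,\boldsymbol\tau$ are fixed and arbitrary, and only $\mathbf X$ is random. With $N_c=|\{i:\tau_i>c\}|$, we test
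$$\mathcal H_{k,c}:\ N_c\le k.$$
If $\tau_{(1)}\le\dots\le\tau_{(n)}$ are the ordered effects, this says $\tau_{(n-k)}\le c$. Valid p-values $\hat p_{k,c}$ give the lower $1-\alpha$ confidence bounds $\min\{k:\hat p_{k,c}>\alpha\}$ for $N_c$ and $\inf\{c:\hat p_{n-q,c}>\alpha\}$ for $\tau_{(q)}$.

A learner is represented by a *score map* $u:\mathbb R^n\to\mathbb R^n$, which may depend arbitrarily on $\mathbf Z$. The main example is the residual map $u(y)=y-\hat g(y)$, where $\hat g(y)$ is the vector of values fitted to the responses $y$. Our tests use the in-sample scores
$$\mathbf U=u(\mathbf Y-c\mathbf X).$$
Proofs are collected in Appendix A1.

## 2 Lack of robustness of in-sample residual tests

### 2.1 A review of the QCRT

Let $\mathbf R=\mathbf Y-\hat g(\mathbf Y)$, and let $\tilde{\mathbf X}$ be an independent copy of $\mathbf X$. For the hypothesis $\mathcal H_{0,0}$, as the number of resampled treatment vectors grows, the p-values (18) and (20) of [1] converge to
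$$\hat p=\mathbb P\big[t(\tilde{\mathbf X},\mathbf R)\ge t(\mathbf X,\mathbf R)\mid\mathbf X\big].\tag{1}$$
The statistics allowed there include
$$t(\mathbf X,\mathbf R)=\sum_i(2X_i-1)R_i\qquad\text{and}\qquad t(\mathbf X,\mathbf R)=\sum_iX_i\,\phi(\operatorname{rank}_i\mathbf R),\tag{2}$$
for increasing $\phi$. The validity argument in [1] holds $\mathbf Y$ fixed while treating $\mathbf X$ as a draw from the design. That is not justified when $\boldsymbol\tau\ne0$.

### 2.2 The lasso can imitate optional stopping

Call $v:\{0,1\}^n\to\mathbb R^n$ *predictable* if each $v_i(x)$ depends only on $x_1,\dots,x_{i-1}$.

**Proposition 1.** *Let $v$ be predictable and $\eta>0$.*

*(a) There exist $\mathbf g$, effects $\boldsymbol\tau\le0$, and a convex penalty such that, for every assignment $x$, the penalized least-squares residuals equal $v(x)-\eta(2x-\mathbf 1)$.*

*(b) Suppose also that $v_1>0$ and that $v$ does not depend on $x_1$. Then there exist $\mathbf Z$, $\mathbf g$ and $\boldsymbol\tau\le0$ such that, for every assignment $x$, each lasso residual at penalty level one is within $\eta$ of $v_i(x)$.*

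A regression that never sees the treatments can therefore behave like an experimenter who inspects them one at a time and stops after a lucky run.

**Theorem 1.** *Let the $X_i$ be independent fair coins, and let $1\le b<n$ be an integer. There exist $\mathbf Z$, $\mathbf g$ and $\boldsymbol\tau\le0$ such that the p-value (1) based on the lasso satisfies*
$$\mathbb P[\hat p\le2^{-b}]\ge1-(1-2^{-b})^{\lfloor(n-1)/b\rfloor}$$
*for both statistics in (2), with $\phi(j)=2^j$. Hence the worst-case type-I error tends to one at every fixed level.*

The construction uses exponentially many covariates and effects of very different sizes, so it does not contradict the simulations in [1]. Its lesson is that a test of $(\mathbf X,\mathbf R)$ intended for all convex learners must withstand predictable residuals. Counting correct guesses of fair coins and multiplying fair bets both do so. We now show that both also withstand in-sample fitting, although each residual may then depend on every treatment.

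## 3 Exact inference with convex learners

### 3.1 Convex scores

**Definition 1.** A score map $u$ is *convex* if there is a function $F:\mathbb R^n\to\mathbb R$ such that
$$F(y')\ge F(y)+\langle u(y),y'-y\rangle\qquad\text{for all }y,y'.\tag{3}$$

Suppose $\hat g(y)$ minimizes $L(y-f)+\Omega(f)$ over $f\in\mathbb R^n$, where $L$ is finite and convex and $\Omega$ is a proper convex penalty, possibly encoding constraints. By optimality, we can choose
$$u(y)\in\partial L(y-\hat g(y))\cap\partial\Omega(\hat g(y)).\tag{4}$$
Adding the two subgradient inequalities gives (3), with $F(y)$ equal to the minimum value.

For the squared loss, $u$ is the residual map. This covers least squares, the lasso, kernel ridge regression, trend filtering and isotonic regression. Other losses give Huber regression, quantile regression and the square-root lasso. Tuning parameters may depend on $\mathbf Z$, but not on the outcomes. Subtracting a fixed vector from $u$ preserves (3), so the threshold zero used below can be replaced by any other.

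### 3.2 A one-sided coin-flip property

Define the guessed treatments and the indicators of correct guesses by
$$\hat X_i=\mathbb 1[U_i>0],\qquad A_i=\mathbb 1[\hat X_i=X_i].$$
The count $\sum_iA_i$ is neither effect increasing nor differential increasing in the sense of [2], even if only an intercept is fitted. For example, take $c=0$ and $\mathbf X=(1,1,0)$. Raising the outcomes from $(1,1,0)$ to $(5,1,0)$ lowers the count from three to two. Comparing outcome vectors one assignment at a time therefore does not establish validity. Our proof instead rearranges the whole space of assignments.

**Theorem 2.** *Let the $X_i$ be independent fair coins and let $u$ be convex. For any $\mathbf g,\boldsymbol\tau,c$, there exist independent fair coins $B_i$, which are functions of $\mathbf X$, such that*
$$A_i\le B_i\qquad\text{for every } i\text{ with }\tau_i\le c.$$
*Consequently, if $a$ is the observed value of $\sum_iA_i$, a valid p-value for $\mathcal H_{k,c}$ is*
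$$\hat p_{k,c}=\mathbb P\big[k+\operatorname{Binomial}(n-k,1/2)\ge a\big].\tag{5}$$

When $\boldsymbol\tau=c\mathbf 1$, the scores are nonrandom and the count is exactly binomial. Thus the constant effect is least favorable within $\mathcal H_{0,c}$ for every convex learner. For general $k$, the distribution in (5) is already attained without adjustment: take $u(y)=y$, $\mathbf g=0$, $k$ effects above $c$, and the rest equal to $c$.

Because the domination is coordinatewise, the count may be restricted to any subgroup defined by the covariates, while the fit still uses everyone. For least squares, $\mathbf U$ is affine in $c$, so inverting (5) takes two regressions and a sort.

### 3.3 Completely randomized experiments

Suppose now that $\mathbf X$ is uniform over assignments with $n_1\ge1$ treated and $n_0\ge1$ control individuals. Consider
$$T=\frac1{n_1}\sum_iX_i\hat X_i-\frac1{n_0}\sum_i(1-X_i)\hat X_i,$$
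and, for $k\le l\le n$, define
$$Q_l(x)=\frac1{n_1}\sum_{i\le l}x_i-\frac1{n_0}\sum_{k<i\le l}(1-x_i).$$

**Theorem 3.** *Under complete randomization, for every $0\le k\le n$ and $c,s\in\mathbb R$,*
$$\max\ \mathbb P[T\ge s]=\mathbb P\Big[\max_{k\le l\le n}Q_l(\mathbf X)\ge s\Big],$$
*where the maximum on the left is over all convex score maps and all $(\mathbf g,\boldsymbol\tau)$ satisfying $\mathcal H_{k,c}$.*

The right-hand side, evaluated at the observed $T$, is a valid p-value. Its reference distribution depends only on $n_1,n_0,k$ and can be computed by counting lattice paths. For $k=0$, it is the null distribution of the one-sided two-sample Kolmogorov–Smirnov statistic. That distribution also appears in [9], where it accounts for maximizing over thresholds. Here the threshold is fixed, and it accounts for fitting the adjustment.

## 4 Arbitrary propensities and general learners

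Let the $X_i$ be independent with known propensities $e_i\in(0,1)$. Fix nondecreasing functions $h_i:\mathbb R\to[0,1]$, and regard $h_i(U_i)$ as a forecast of $X_i$. Betting on these forecasts yields the wealth
$$E=\prod_{i=1}^n\Big(\frac{h_i(U_i)}{e_i}\Big)^{X_i}\Big(\frac{1-h_i(U_i)}{1-e_i}\Big)^{1-X_i}.$$
Write $\omega_i=\sup h_i-\inf h_i$.

**Definition 2** ([17]). A score map $u$ is a *$P_0$-map* if, whenever $y\ne y'$, some coordinate $i$ satisfies
$$y_i\ne y'_i\qquad\text{and}\qquad(y_i-y_i')\big(u_i(y)-u_i(y')\big)\ge0.$$

Convex score maps qualify, because (3) implies $\langle u(y)-u(y'),y-y'\rangle\ge0$. So do the residuals of any fit with $\|\hat g(y)-\hat g(y')\|_\infty\le\|y-y'\|_\infty$: take $i$ maximizing $|y_i-y'_i|$. The latter class includes nearest-neighbor averages, smoothers with nonnegative kernels, and local medians.

**Theorem 4.** *If $u$ is a $P_0$-map, then for all $\mathbf g,\boldsymbol\tau,c$ and all nondecreasing forecasts,*
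$$\mathbb E[E]\le\prod_{i:\tau_i>c}(1+\omega_i).$$
*In particular, $\min\{1,(1+\max_i\omega_i)^k/E\}$ is a valid p-value for $\mathcal H_{k,c}$. Conversely, if $u$ is not a $P_0$-map, then $\mathbb E[E]\ge2$ for some $\mathbf g$, some $\boldsymbol\tau\le c\mathbf 1$, and some nondecreasing forecasts.*

Hence the $P_0$-maps are exactly the learners for which every such bet is an e-value under $\mathcal H_{0,c}$. One consequence is a valid calibration of the linear residual statistic.

**Corollary 1.** *Let $\mathbf R$ be the residuals of $\mathbf Y-c\mathbf X$ from least squares over any nonempty closed convex set, or from the square-root lasso. Under $\mathcal H_{0,c}$, for every $z>0$,*
$$\mathbb P\Big[2\sum_i(X_i-e_i)R_i>z\|\mathbf R\|_2\Big]\le\exp(-z^2/2).$$

This is Hoeffding's bound, with the same constant as for nonrandom residuals.

## 5 Power comparison with out-of-sample adjustment

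Consider testing $\mathcal H_{0,0}$ at level $\alpha$ against
$$\mathbf Y=\mathbf Z\beta+\boldsymbol\xi+\frac{\mu}{\sqrt n}(2\mathbf X-\mathbf 1).$$
Here $\mathbf Z$ and $\boldsymbol\xi$ have independent standard Gaussian entries, the $X_i$ are independent fair coins, $\mu>0$, and $m/n\to\gamma\in(0,1)$. Say that a sequence of tests has *efficiency* $\kappa$ if the infimum of its power over $\beta\in\mathbb R^m$ converges to $\Phi(\mu\sqrt\kappa-z_{1-\alpha})$, where $\Phi$ and $z_{1-\alpha}$ are the standard normal distribution function and quantile. Upper bounds on efficiency refer to the limit superior.

We compare with two classes of tests. A *split test* computes any estimate $\hat\beta$ from the first $n'$ individuals. It then applies to $(X_i,Y_i-Z_i^\top\hat\beta)_{i>n'}$ any test of no effect that is valid conditional on the training data.

A *sequential test* is one that has level $\alpha$ whenever each $X_i$ is a fair coin independent of $(\mathbf Z,X_{<i},Y_{\le i})$. This includes sign tests and betting tests whose $i$-th residual comes from any learner trained on the preceding individuals.

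**Theorem 5.**

*(a) The test (5) with in-sample least squares has efficiency $2(1-\gamma)/\pi$.*

*(b) Every valid test of $\mathcal H_{0,0}$ has efficiency at most $1-\gamma$.*

*(c) Every split test with $n'/n\to\rho\in(0,1)$ has efficiency at most $(1-\rho)(1-\gamma/\rho)_+\le(1-\sqrt\gamma)^2$.*

*(d) Every sequential test has efficiency at most $1-\gamma+\gamma\log\gamma$.*

The in-sample test loses only the usual factor $2/\pi$ of a sign test relative to the bound in (b). It beats every split test once $\gamma\ge0.05$, and every sequential test once $\gamma\ge0.2$. Both advantages become unbounded as $\gamma\to1$. For $\gamma\ge1/2$, part (c) also shows that two-fold splitting with a linear adjustment and a Bonferroni correction has limiting worst-case power at most $\alpha$.

## 6 Discussion

Heterogeneous effects turn in-sample adjustment into a source of interference, which can be as harmful as optional stopping. For convex learners, the sign and betting calibrations that tolerate optional stopping also suffice. No stability, sparsity or consistency assumption is needed.

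Some limitations remain. Cross-validation is not covered, although one may average e-values or apply a Bonferroni correction over a grid of penalties. Our bounds are pointwise in $c$, and we do not claim that they attain the sharp covariate-assisted bounds of [9]. We also leave open whether the factor $2/\pi$ can be removed while keeping finite-sample validity for all convex learners.

## A1 Mathematical proofs

### A1.1 Imitation of optional stopping

*Proof of Proposition 1.* (a) Write $\epsilon_i=2x_i-1$. For a large constant $M$, define
$$y_i(x)=-M^{n+1-i}\epsilon_i,\qquad r_i(x)=v_i(x)-\eta\epsilon_i,\qquad f(x)=y(x)-r(x).$$
The outcomes $y(x)$ correspond to negative effects.

Suppose $x$ and $x'$ first differ at coordinate $i$. Predictability gives $r_j(x)=r_j(x')$ for $j<i$, and $r_i(x)-r_i(x')=-2\eta\epsilon_i$. Since $r$ does not depend on $M$,
$$\langle f(x),r(x)-r(x')\rangle=2\eta M^{n+1-i}+O(M^{n-i}).\tag{A1}$$
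Choose $M$ so that this is positive for all $x\ne x'$, and set $\Omega(f)=\max_{x'}\langle f,r(x')\rangle$. At $f(x)$ the maximum is attained by $x'=x$, so $y(x)-f(x)=r(x)\in\partial\Omega(f(x))$. Hence $f(x)$ is the unique minimizer of $\frac12\|y(x)-f\|_2^2+\Omega(f)$.

(b) Replace the first coordinates by $y_1(x)=M^n$ and $r_1(x)=v_1$, so that nothing depends on $x_1$. Equation (A1) still holds, with $i$ the first differing coordinate among $2,\dots,n$. Moreover, $\langle f(x),r(x')\rangle=v_1M^n+O(M^{n-1})$. For large $M$, therefore,
$$0<\langle f(x),r(x')\rangle\le\langle f(x),r(x)\rangle\qquad\text{for all }x,x'.$$
Let $\mathbf Z$ have columns $z_x=f(x)/\langle f(x),r(x)\rangle$. Then $\|\mathbf Z^\top r(x)\|_\infty\le1$, $\langle z_x,r(x)\rangle=1$, and $f(x)$ is a positive multiple of $z_x$. These are the optimality conditions for minimizing $\frac12\|y(x)-\mathbf Z\beta\|_2^2+\|\beta\|_1$. Lasso fitted values are unique, so the residual is $r(x)$. ∎

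*Proof of Theorem 1.* Let $v_i(x)=0$ if $x_2,\dots,x_{i-1}$ contains $b$ consecutive ones, and $v_i(x)=2^i$ otherwise. Apply Proposition 1(b) with $\eta=1/(2n)$. By considering disjoint blocks, $X_2,\dots,X_n$ contains such a run with at least the stated probability. Suppose the first run ends at $J$.

If $\tilde X_j=0$ for some $j$ in that run, then
$$\sum_i(\tilde X_i-X_i)R_i\le-2^{J-b+1}+\sum_{i\le J-b}2^i+n\eta<0.$$
The run also occupies the top $b$ ranks of $\mathbf R$, so the rank statistic changes by at most $-2^{n-b+1}+\sum_{j\le n-b}2^j<0$. For either statistic, the event in (1) thus requires $\tilde X_j=1$ throughout the run. This has probability $2^{-b}$. ∎

### A1.2 Exact inference with convex learners

Fix a set $\mathcal N$ of individuals with $d_i=c-\tau_i\ge0$, and fix all treatments outside it. For $x\in\{0,1\}^{\mathcal N}$, let $y(x)\in\mathbb R^n$ be the resulting value of $\mathbf Y-c\mathbf X$. Thus $y_i(x)=g_i-d_ix_i$ on $\mathcal N$, and the other coordinates are constant. Define the set of wrong guesses
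$$D(x)=\{i\in\mathcal N:\mathbb 1[u_i(y(x))>0]\ne x_i\}.$$

**Lemma A1.** *If $u$ is convex, there is a total order on $\{0,1\}^{\mathcal N}$ such that $x\prec x'$ whenever $x'\ne x$ and $x'$ coincides with $x$ on $D(x)$.*

*Proof of Theorem 2.* Take $\mathcal N=\{i:\tau_i\le c\}$ and condition on the other treatments. For each $x$, define the polynomial
$$f_x(x')=\prod_{i\in D(x)}\big(x_ix'_i+(1-x_i)(1-x'_i)\big),$$
which is the indicator that $x'$ coincides with $x$ on $D(x)$. By Lemma A1, the matrix $(f_x(x'))_{x,x'}$ is triangular with unit diagonal. The $2^{|\mathcal N|}$ polynomials $f_x$ are therefore linearly independent.

Expand them in monomials:
$$f_x(x')=\sum_{I\subseteq\mathcal N}a_{x,I}\prod_{i\in I}x'_i .$$
The square matrix $(a_{x,I})$ is invertible, and $a_{x,I}=0$ unless $I\subseteq D(x)$. Some term in the permutation expansion of its determinant is nonzero. That term gives a bijection $\sigma$ from assignments to subsets of $\mathcal N$, with $\sigma(x)\subseteq D(x)$ for all $x$.

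The set $\sigma(\mathbf X_{\mathcal N})$ is uniformly distributed. Hence the variables $B_i=\mathbb 1[i\notin\sigma(\mathbf X_{\mathcal N})]$ are independent fair coins, and $A_i\le B_i$. It follows that $\sum_iA_i\le N_c+\sum_{i\in\mathcal N}B_i$. When $N_c\le k$, this is stochastically at most $k+\operatorname{Binomial}(n-k,1/2)$. ∎

*Proof of Lemma A1.* Choose $\theta>0$ smaller than every positive number among the finitely many $u_i(y(x))$, and define
$$\Psi(x)=F(y(x))-\theta\sum_iy_i(x).$$
Let $x'\ne x$ coincide with $x$ on $D(x)$, and consider any $i$ with $x_i'\ne x_i$. The guess for $i$ is correct under $x$. If $x_i=1$, then $u_i(y(x))>\theta$ and $y_i(x')-y_i(x)=d_i$. If $x_i=0$, then $u_i(y(x))<\theta$ and $y_i(x')-y_i(x)=-d_i$. By (3),
$$\Psi(x')-\Psi(x)\ge\sum_{i:x'_i\ne x_i}d_i\,\big|u_i(y(x))-\theta\big|.$$
This is positive unless all the $d_i$ involved vanish. In that case $y(x')=y(x)$, so $\Psi$ and the guesses are unchanged, and $|D(x')|>|D(x)|$. It suffices to order assignments lexicographically by $(\Psi,|D|)$, breaking remaining ties arbitrarily. ∎

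*Proof of Theorem 3.* **Upper bound.** Relabel the individuals so that $\tau_i\le c$ for $i>k$, and condition on $X_1,\dots,X_k$. Identify $\mathcal N=\{k+1,\dots,n\}$ with $[\nu]$, where $\nu=n-k$. The treated set $S\subseteq[\nu]$ is uniform among sets of some fixed size $\nu_1$. We identify assignments with their treated sets.

Let $b_1,\dots,b_\nu$ be the standard basis of $\mathbb R^\nu$, and let $w_l=(1^{l-1},\dots,\nu^{l-1})$, $l\in[\nu]$, be the Vandermonde basis. Their wedge products $b_I$ and $w_I$, over $|I|=\nu_1$, form two bases of $\bigwedge^{\nu_1}\mathbb R^\nu$.

Given $S$, let $G=G(S)\subseteq[\nu]$ be the set guessed to be treated, and put $K=|G|$ and $a=|S\cap G|$. For $i\in G$, let $\ell_i\in\mathbb R^\nu$ list the values of the polynomial of degree below $K$ that equals one at $i$ and zero on $G\setminus\{i\}$. Then
$$\ell_i-b_i\in\operatorname{span}(b_j:j\notin G),\qquad \ell_i\in\operatorname{span}(w_1,\dots,w_K).\tag{A2}$$
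Define
$$\zeta_S=\bigwedge_{i\in S\cap G}\ell_i\ \wedge\bigwedge_{i\in S\setminus G}b_i .$$

By the first part of (A2), $\zeta_S$ equals $\pm b_S$ plus a combination of vectors $b_{S'}$ with $S'\cap G\subsetneq S\cap G$ and $S'\supseteq S\setminus G$. Each such $S'$ coincides with $S$ on the set of wrong guesses, which is $(S\setminus G)\cup(G\setminus S)$. Lemma A1 gives $S\prec S'$. By triangularity, the $\zeta_S$ form a basis.

By the second part of (A2), the expansion of $\zeta_S$ in the basis $(w_I)$ involves only sets with $|I\cap[K]|\ge a$. A nonzero term in the determinant of this change of basis gives a permutation $\sigma$ of the $\nu_1$-subsets such that
$$|\sigma(S)\cap[K]|\ge a\qquad\text{for every }S.$$
Let $\mathbf X'$ agree with $\mathbf X$ on the first $k$ individuals and have treated set $\sigma(S)$ on the rest. Then $\mathbf X'$ has the same distribution as $\mathbf X$, and
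$$T\le\frac{\sum_{i\le k}X_i+a}{n_1}-\frac{K-a}{n_0}\le Q_{k+K}(\mathbf X').$$

**Attainment.** Set $v_i=0$ for $i\le k$. For $i>k$, set $v_i=1$ if $Q_l(x)<s$ for all $k\le l<i$, and $v_i=-1$ otherwise. Apply Proposition 1(a) with $\eta=1/2$, in the variables $(1-x_1,\dots,1-x_k,x_{k+1},\dots,x_n)$. In terms of $x$, only the first $k$ effects are positive. Adding $c$ to all effects gives an instance of $\mathcal H_{k,c}$ in which $\mathbf Y-c\mathbf X$ is the constructed outcome vector.

The guesses equal $x_i$ for $i\le k$. Beyond $k$, they equal one exactly up to $l^*$, the first $l\ge k$ with $Q_l\ge s$, where $l^*=n$ if there is none. Thus $T=Q_{l^*}$, and $T\ge s$ if and only if $\max_lQ_l\ge s$. ∎

### A1.3 Arbitrary propensities and general learners

*Proof of Theorem 4.* For $x\in\{0,1\}^n$, let $y(x)$ be the value of $\mathbf Y-c\mathbf X$, and write $H_i(x)=h_i(u_i(y(x)))$. Then
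$$\mathbb E[E]=\sum_x\prod_iH_i(x)^{x_i}(1-H_i(x))^{1-x_i}.$$
If $V_1,\dots,V_n$ are independent uniform variables on $(0,1)$, this sum is the expected number of solutions $x$ of
$$x_i=\mathbb 1[V_i\le H_i(x)],\qquad i\in[n].\tag{A3}$$

Let $\mathcal N=\{i:\tau_i\le c\}$, and suppose two distinct solutions $x,x'$ agree outside $\mathcal N$. Then $y(x)\ne y(x')$, since otherwise (A3) would give $x=x'$. Take $i$ from Definition 2. Necessarily $x_i\ne x_i'$, so $i\in\mathcal N$, and we may assume $x_i=1$ and $x'_i=0$. Then $y_i(x)<y_i(x')$, which implies $H_i(x)\le H_i(x')$. By (A3), $x_i\le x_i'$, a contradiction.

A solution is therefore determined by its coordinates outside $\mathcal N$. Further, $x_i=1$ requires $V_i\le\sup h_i$, and $x_i=0$ requires $V_i>\inf h_i$. The number of solutions is at most
$$\prod_{i\notin\mathcal N}\big(\mathbb 1[V_i\le\sup h_i]+\mathbb 1[V_i>\inf h_i]\big),$$
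whose expectation is $\prod_{i\notin\mathcal N}(1+\omega_i)$. Markov's inequality gives the p-value.

For the converse, let $y\ne y'$ violate Definition 2, and put $I=\{i:y_i\ne y'_i\}$. Set $g_i=\max(y_i,y_i')$ and $\tau_i=c-|y_i-y_i'|$. Take $h_i\equiv e_i$ outside $I$, and
$$h_i(s)=\mathbb 1\big[s>(u_i(y)+u_i(y'))/2\big]\qquad\text{for }i\in I.$$
The assignment $x_i=\mathbb 1[y_i<y'_i]$ on $I$ produces $y$, and its complement on $I$ produces $y'$. In both cases every forecast on $I$ equals the treatment, because the scores and the outcomes move in opposite directions. Each of these two disjoint events contributes one to $\mathbb E[E]$. ∎

*Proof of Corollary 1.* Both fits minimize $\|y-f\|_2+\Omega(f)$ for a convex $\Omega$. The scores (4) satisfy $\|\mathbf U\|_2\le1$, and $\mathbf U=\mathbf R/\|\mathbf R\|_2$ when $\mathbf R\ne0$. Take
$$h_i(s)=\frac{e_i\exp(2zs)}{1-e_i+e_i\exp(2zs)}.$$
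Hoeffding's lemma states that $1-e_i+e_i\exp(\lambda)\le\exp(e_i\lambda+\lambda^2/8)$ for all real $\lambda$. It gives
$$E\ge\exp\Big(2z\sum_i(X_i-e_i)U_i-z^2/2\Big).$$
On the stated event, $E>\exp(z^2/2)$. Apply Theorem 4 and Markov's inequality. ∎

### A1.4 Power comparison

*Proof of Theorem 5.* Write $\boldsymbol\epsilon=2\mathbf X-\mathbf 1$ and $\theta=\mu/\sqrt n$. Let $P$ project onto the orthogonal complement of the columns of $\mathbf Z$.

**Part (a).** The test does not depend on $\beta$, and it rejects when $T_n=n^{-1/2}\sum_i\epsilon_i\operatorname{sign}(R_i)$ exceeds $z_{1-\alpha}+o(1)$. Under the model with no treatment term, $\mathbf R=P\boldsymbol\xi$ is independent of $\boldsymbol\epsilon$, and the log-likelihood ratio of the alternative is $\Lambda_n=\theta\sum_i\epsilon_i\xi_i-\mu^2/2$. Given $(\mathbf Z,\boldsymbol\xi)$, the covariance of $T_n$ and $\Lambda_n$ is
$$\frac\mu n\Big(\|\mathbf R\|_1+\langle(I-P)\boldsymbol\xi,\operatorname{sign}\mathbf R\rangle\Big).$$
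Given $(\mathbf Z,\mathbf R)$, the inner product is centered Gaussian with variance at most $n$. The vector $\mathbf R$ is spherically symmetric with $\|\mathbf R\|_2^2\sim\chi^2_{n-m}$, so $\|\mathbf R\|_1/n\to\sqrt{2(1-\gamma)/\pi}$ in probability.

The Lindeberg theorem, applied conditionally on $(\mathbf Z,\boldsymbol\xi)$, gives joint asymptotic normality of $(T_n,\Lambda_n)$, with $\Lambda_n\Rightarrow N(-\mu^2/2,\mu^2)$. By Le Cam's third lemma [19, Example 6.7], the limiting mean of $T_n$ under the alternative equals the limiting covariance. Thus $T_n\Rightarrow N(\mu\sqrt{2(1-\gamma)/\pi},1)$.

**A common reduction for (b)–(d).** Worst-case power is at most the average power under the prior $\beta\sim N(0,\lambda I_m)$. In each case we exhibit a null distribution under which the test has level $\alpha$ and the log-likelihood ratio is conditionally $N(-\Delta^2/2,\Delta^2)$. Suppose $\Delta^2\to\mu^2\kappa$ in probability as first $\lambda\to\infty$ and then $n\to\infty$. The Neyman–Pearson lemma and bounded convergence then bound the efficiency by $\kappa$.

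**Part (b).** Take the null with no treatment term. Conditional on $(\mathbf X,\mathbf Z)$,
$$\Delta^2=\theta^2\boldsymbol\epsilon^\top(I+\lambda\mathbf Z\mathbf Z^\top)^{-1}\boldsymbol\epsilon\ \longrightarrow\ \mu^2\,\boldsymbol\epsilon^\top P\boldsymbol\epsilon/n\qquad(\lambda\to\infty).$$
By rotation invariance, $\boldsymbol\epsilon^\top P\boldsymbol\epsilon/n\sim\operatorname{Beta}((n-m)/2,m/2)$, which converges to $1-\gamma$.

**Part (c).** Condition on $\beta$ and the training data. The held-out residuals are $\theta\epsilon_i$ plus independent Gaussian noise of variance $1+\|\hat\beta-\beta\|_2^2$. Deleting $\theta\epsilon_i$ gives a null with
$$\Delta^2=\frac{\theta^2(n-n')}{1+\|\hat\beta-\beta\|_2^2},$$
and the conditional power is at most $\Phi(\Delta-z_{1-\alpha})$.

The posterior of $\beta$ given the training data is Gaussian with covariance $\Sigma=(\lambda^{-1}I+\mathbf Z_{\le n'}^\top\mathbf Z_{\le n'})^{-1}$. By Anderson's lemma [19, Lemma 8.5], shifting a centered Gaussian vector stochastically increases its norm. We may therefore replace $\|\hat\beta-\beta\|_2^2$ in the bound by $W^\top\Sigma W$, with $W\sim N(0,I_m)$ independent.

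As $\lambda\to\infty$, this quadratic form diverges if $n'<m$. Otherwise its limit is distributed as $\chi^2_m/\chi^2_{n'-m+1}$, with independent numerator and denominator. As $n\to\infty$, it tends to $\gamma/(\rho-\gamma)$ when $\rho>\gamma$, and to infinity when $\rho\le\gamma$. Hence $\kappa=(1-\rho)(1-\gamma/\rho)_+$, which is largest at $\rho=\sqrt\gamma$.

**Part (d).** Under the alternative,
$$Y_i\mid\mathbf Z,X_{\le i},Y_{<i}\sim N(\hat Y_i+\theta\epsilon_i,s_i^2),\qquad s_i^2=1+Z_i^\top(\lambda^{-1}I+\mathbf Z_{<i}^\top\mathbf Z_{<i})^{-1}Z_i,$$
where $\hat Y_i$ is a function of $(\mathbf Z,X_{<i},Y_{<i})$. Define the null by deleting $\theta\epsilon_i$ from each of these conditional distributions, keeping the same functions $\hat Y_i$. A sequential test has level $\alpha$ under this null. Given $\mathbf Z$, the variables $\epsilon_i(Y_i-\hat Y_i)/s_i$ are then independent standard Gaussians, so $\Delta^2=\theta^2\sum_is_i^{-2}$.

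As $\lambda\to\infty$, $s_i^{-2}\to0$ for $i\le m$. For $i>m$, its limit is one minus the leverage of row $i$ among the first $i$ rows. This has the $\operatorname{Beta}((i-m)/2,m/2)$ distribution, with mean $1-m/i$ and variance at most $1/m$. By the triangle inequality in $L^2$,
$$\frac{\Delta^2}{\mu^2}\longrightarrow\int_\gamma^1\Big(1-\frac\gamma t\Big)\,dt=1-\gamma+\gamma\log\gamma.\qquad∎$$
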